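\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{la}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Th}{\mathbb{T}_h}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title[Penalty Errors under Mesh Refinement]{Penalising Discrete HJB and Isaacs Equations with Lipschitz Data -- Sharp Error Estimates under Mesh Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

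\begin{document}

\begin{abstract}
Witte and Reisinger showed that penalising the controls of a discrete HJB equation, relative to one reference control, causes an error $O(1/\rho)$ whose constant depends on the mesh. We prove estimates that are independent of the mesh. The equations may be degenerate. We assume bounded Lipschitz data, periodic conditions or zero Dirichlet conditions with a barrier, and either a large discount rate or implicit time stepping with small steps over a finite horizon.

Our main estimate concerns monotone HJB schemes on a fixed stencil, whose diffusion weights have Lipschitz square roots, and penalty functions $\pi(s)\geq cs$. The error is $O(1/\rho)$ if the diffusion matrix of the reference control is bounded by a fixed multiple of each of the others, and it is always $O(\rho^{-1/2})$. Every order in between occurs. For constant diffusion weights, the condition is also necessary for first order to hold for all data.

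We also extend the penalisation to Isaacs equations. For semi-Lagrangian schemes, and for difference schemes with space-independent diffusion, any penalty function $\pi$ gives a mesh-independent error $O(\delta_\rho)$, where $\rho\,\delta_\rho\,\pi(\delta_\rho)=1$. This is sharp for every $\pi$.\bigskip

\noindent\textit{Key Words:} HJB Equation, Isaacs Equation, Penalty Method, Mesh Independence, Degenerate Diffusion, Bernstein Method\bigskip

\noindent\textit{2020 Mathematics Subject Classification:} 65M12, 65M15, 93E20
\end{abstract}

\maketitle

\section{Introduction}

Value functions of stochastic control problems and of zero-sum differential games solve Hamilton-Jacobi-Bellman (HJB) and Isaacs equations, respectively. Monotone discretisations of these equations converge to the viscosity solution under general conditions (cf.\,\cite{BS}), but an implicit scheme leaves a non-linear system to be solved at each time step. The two usual ways of treating this system are policy iteration (cf.\,\cite{BMZ}) and penalisation (cf.\,\cite{FV,WR1,WR2}). This paper is about the accuracy of the second.\bigskip

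The following problem serves as motivation; all our results concern its discretisations.

\begin{prob}\label{ContProb}
Let $\U$ and $\V$ be compact sets of controls, and let the matrices $a^{uv}(t,y)$ be positive semi-definite. Find $V(t,y)$, with given initial and boundary values, such that
\begin{equation*}
V_t+\min_{u\in\U}\max_{v\in\V}\big\{c^{uv}V-\operatorname{tr}(a^{uv}\nabla^2V)-\mu^{uv}\cdot\nabla V-f^{uv}\big\}=0.
\end{equation*}
\end{prob}

If $\V$ is a single point, this is an HJB equation, and a monotone scheme has the form $\min_u\{A_ux^*-b_u\}=0$ with M-matrices $A_u$. Witte and Reisinger \cite{WR2} pick a \textit{reference control} $u_0$, a penalty term $\Pi$ and a parameter $\rho>0$, and solve
\begin{equation}\label{IntroPen}
(A_{u_0}x_\rho-b_{u_0})-\rho\max_{u\in\U}\Pi(b_u-A_ux_\rho)=0
\end{equation}
instead. Their Theorem 3.7 gives $\|x^*-x_\rho\|_\infty\leq C/\rho$ if the slope of $\Pi$ on $(0,\infty)$ is bounded away from zero. Their Theorem 5.6 gives the same for HJB obstacle problems, and they leave general Isaacs equations open. Their constant involves $\|A_{u_0}\|_\infty$, which grows like $h^{-2}$ as the mesh size $h$ decreases. The estimate therefore does not say whether a value of $\rho$ that is adequate on one mesh remains so on a finer one.\bigskip

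Later work has gone in two directions. For a fixed system, higher orders are obtained from power penalties; see \cite{ZY} for HJB equations with finitely many controls and \cite{RZ1} for switching systems. Estimates that do not involve the mesh are known when an \textit{obstacle} is penalised. Jakobsen \cite{J} proved order $1$ for semi-convex obstacles and order $1/2$ for Lipschitz ones, for equations and for schemes; see also \cite{HRW,RZ2} and, for impulse control, \cite{RZ3}. These proofs regularise the obstacle. In \eqref{IntroPen}, the penalty acts on second differences of the unknown, and there is no obstacle to regularise. We know of no earlier mesh-independent estimate for this case.\bigskip

We obtain two such estimates. Both need bounded Lipschitz data, a barrier if there is a (zero Dirichlet) boundary, and either a large discount rate or implicit time stepping with small steps over a finite horizon. Neither needs ellipticity.

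The main result, Theorem \ref{MainHJB}, is for HJB schemes on a fixed stencil whose diffusion weights have Lipschitz square roots. For $\Pi(\cdot)=\max\{\cdot,0\}$, it states that
\begin{equation}\label{IntroMain}
0\leq x^*-x_\rho\leq \frac{C}{\rho}\bigg(1+\sup_{u,\,t,\,y,\,|\xi|=1}\ \frac{\xi^{tr}a^{u_0}\xi}{\sqrt{\xi^{tr}(a^u+a^{u_0}/\rho)\xi}}\bigg),
\end{equation}
with $C$ independent of $\rho$ and of the steps in space and time. The other penalty terms of \cite[Theorem 3.7]{WR2} are covered as well. Thus first order survives refinement if $a^{u_0}\leq\Lambda a^u$ for some $\Lambda$ and all $u$, and the order is never below $1/2$. Every order in $[1/2,1]$ occurs. For constant diffusion weights, the worst case order is $1$ if $\ker a^u\subset\ker a^{u_0}$ for all $u$, and $1/2$ otherwise. In particular, the choice of $u_0$, which enters the estimate of \cite{WR2} only through the constant, decides the order.

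The second result, Theorem \ref{MainIsaacs}, is for Isaacs equations and arbitrary penalty functions $\pi$. It applies to semi-Lagrangian schemes with variable coefficients and to difference schemes with space-independent diffusion. The error is $O(\delta_\rho)$, where $\rho\,\delta_\rho\,\pi(\delta_\rho)=1$, and this is sharp for every $\pi$. For $\pi(s)=s^p$, the order $1/p$ on a fixed mesh becomes $1/(p+1)$. No penalty function gives first order uniformly over this class.\bigskip

Several of our tools are borrowed. The view of a penalty as a vanishing viscosity appears in \cite[Section 2]{J}. Lemma \ref{Bernstein} is a variant of Krylov's discrete Bernstein method \cite{K1,K2}, and its Lipschitz bound is essentially his; barriers are used as in \cite{DK}. Differentiating in a small parameter and bounding the derivative by the second order term of Bernstein's inequality is the idea of Evans' adjoint method \cite{E}. Section \ref{SecIsaacs} uses sup-convolution and the doubling of variables for schemes (cf.\,\cite{CL,BJ}).

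The result closest to \eqref{IntroMain} is the continuous dependence estimate in \cite{K1}, which compares the square roots of the stencil weights one by one. Combined with Lemma \ref{Mixed}, an estimate of that kind gives order $1/2$, and it gives order $1$ if the weights are comparable direction by direction. Even uniformly elliptic schemes need not have this property (cf.\,Remark \ref{Correlation}). The new step is Lemma \ref{Averaging}, which uses the sign of the residuals at neighbouring nodes to pass from the weights to the diffusion matrices.

\subsection*{Structure of this Paper} We first argue algebraically and then bring in the mesh.\medskip

\paragraph{\it Section \ref{SecForm}} We state the discrete Isaacs equation, its comparison principle, and the assumptions on grids and data.\medskip

\paragraph{\it Section \ref{SecPen}} We penalise the Isaacs equation and bound the error on a fixed mesh. The bound contains both error estimates of \cite{WR2}.\medskip

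\paragraph{\it Sections \ref{SecHJB} and \ref{SecIsaacs}} We prove the mesh-independent estimates for HJB equations and for Isaacs equations, respectively.\medskip

\paragraph{\it Section \ref{SecTime}} We show that, for implicit time stepping, no large discount rate is needed.\medskip

\paragraph{\it Section \ref{SecSharp}} Two families of examples provide matching lower bounds.

\section{Problem Formulation}\label{SecForm}

Let $\cN$ be a finite set. Inequalities, minima and maxima in $\R^\cN$ are taken componentwise, scalars are identified with constant vectors, and $s^+:=\max\{s,0\}$. For $\gamma>0$, let $\mathcal M_\gamma$ be the set of matrices with non-positive off-diagonal entries and row sums at least $\gamma$.

\begin{prob}\label{DiscProb}
Let $\U$, $\V$ be non-empty compact metric spaces, and let $(u,v)\mapsto(A_{uv},b_{uv})\in\mathcal M_\gamma\times\R^\cN$ be continuous. Define
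\begin{equation*}
F_u(x):=\max_{v\in\V}\{A_{uv}x-b_{uv}\}\quad\text{and}\quad F(x):=\min_{u\in\U}F_u(x).
\end{equation*}
Find $x^*\in\R^\cN$ such that $F(x^*)=0$.
\end{prob}

A compact family of M-matrices that are strictly diagonally dominant by rows lies in some $\mathcal M_\gamma$. Hence the HJB equation of \cite{WR2} is the case of a single $v$. The obstacle problem of \cite{WR2} is the case $\U=\{0,1\}$ with $(A_{1v},b_{1v})$ independent of $v$.

Following \cite{RZ1}, we call a continuous map $H:\R^\cN\to\R^\cN$ \textit{monotone} if
\begin{equation*}
H(x)_i-H(w)_i\geq\gamma(x-w)_i\quad\text{whenever}\quad(x-w)_i=\max_j\,(x-w)_j\geq0.
\end{equation*}
Affine maps with matrix in $\mathcal M_\gamma$ are monotone. So are $F_u$, $F$ and their convex combinations. A monotone map satisfies $H(w-s)\leq H(w)-\gamma s$ for scalars $s\geq0$. The next lemma is standard.

\begin{la}\label{Comparison}
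A monotone map $H$ has exactly one zero, and
\begin{equation*}
\gamma\|(x-w)^+\|_\infty\leq\|(H(x)-H(w))^+\|_\infty,\quad x,w\in\R^\cN.
\end{equation*}
In particular, $H(x)\leq H(w)$ implies $x\leq w$.
\end{la}
\begin{proof}
The inequality follows by evaluating at a maximum of $x-w$. It shows that $H$ is injective and has closed range. The range is open by invariance of domain, so $H$ is a bijection.
\end{proof}

We now describe the systems that come from Problem \ref{ContProb}. Let $1/h$ be a positive integer and $\Th:=h\Z^d/\Z^d$. We regard functions on $\Th$ as periodic functions on $h\Z^d$. Let $\Omega\subset\Th$; this covers periodic problems and, after scaling, bounded domains. Set $d_\Omega(y):=\min\{1,\dist(y,\Th\setminus\Omega)\}$, with $d_\Omega\equiv1$ if $\Omega=\Th$. The nodes and the interior nodes are
\begin{equation*}
\cN:=\{0,\ldots,M\}\times\Th\quad\text{and}\quad\cI:=\{1,\ldots,M\}\times\Omega.
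\end{equation*}
At a node $(n,y)$, we take
\begin{equation}\label{Scheme}
A_{uv}w-b_{uv}=
\begin{cases}
c^{uv}w+\partial w-\cL^{uv}w-f^{uv}&\text{on }\cI,\\
\gamma(w-\varphi)&\text{on }\cN\setminus\cI,
\end{cases}
\end{equation}
where $\partial w(n,y):=q\big(w(n,y)-w(n-1,y)\big)$ for a constant $q\geq0$, and
\begin{equation*}
\cL^{uv}w(n,y):=\int\big(w(n,y+\zeta)-w(n,y)\big)\,\nu^{uv}_{n,y}(d\zeta)
\end{equation*}
for finitely supported non-negative measures $\nu^{uv}_{n,y}$ on $h\Z^d$. Stationary problems are the case $M=1$, $q=0$. We call a function \textit{$L$-regular} if it is bounded by $L$ and $L$-Lipschitz in $y$. No regularity in $n$ is required.

\begin{assumption}\label{Data}
Let $L\geq1$, $\gamma\geq1$ and $k\in(0,1]$. For all $u$, $v$, the following hold.
\begin{enumerate}
\item[(i)] The functions $c^{uv}-\gamma\geq0$, $f^{uv}$ and $\varphi=\varphi(y)$ are $L$-regular, and $\varphi=0$ outside $\Omega$.
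\item[(ii)] There is a barrier $\beta=\beta(y)\geq0$, independent of $u$ and $v$, such that $|\varphi|\leq L\beta$, $\beta\leq L(d_\Omega+k)$, and $c^{uv}\beta-\cL^{uv}\beta\geq1$ on $\cI$.
\end{enumerate}
\end{assumption}

The number $k$ stands for the width of the stencil. In the periodic case, (ii) holds with $\beta\equiv1$. On a domain, it is the discrete form of the usual barrier condition (cf.\,\cite{DK}). The assumption gives
\begin{equation}\label{BarrierIneq}
A_{uv}(-L\beta)-b_{uv}\leq0\leq A_{uv}(L\beta)-b_{uv},
\end{equation}
and the same with $\beta$ replaced by $1$. By Lemma \ref{Comparison},
\begin{equation}\label{Sup}
|x^*|\leq L\min\{1,\beta\}.
\end{equation}

\section{Penalising the Discrete Isaacs Equation}\label{SecPen}

As in \cite{WR2}, a \textit{penalty function} is a continuous non-decreasing function on $\R$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$.

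\begin{assumption}\label{Pen}
We have $\Pi(z)=(\pi_i(z_i))_{i\in\cN}$, where the $\pi_i$ are penalty functions, all bounded below by one penalty function $\pi$.
\end{assumption}

This assumption is in force throughout.

\begin{prob}\label{PenProb}
Let $u_0\in\U$, $\rho>0$ and $G:=F_{u_0}$. Find $x_\rho\in\R^\cN$ such that
\begin{equation*}
H_\rho(x_\rho):=G(x_\rho)-\rho\max_{u\in\U}\Pi\big(-F_u(x_\rho)\big)=0.
\end{equation*}
\end{prob}

For HJB equations, this is \eqref{IntroPen}. For the obstacle problem and $u_0=0$, it is equivalent to the equation $G-\rho\Pi(-F_1)=0$ of \cite{WR2}, because both force $G\geq0$.

\begin{la}\label{Sub}
Problem \ref{PenProb} has a unique solution, and $x_\rho\leq x^*$. If $w\in\R^\cN$ and $\eta\geq0$ satisfy $G(w)\leq\rho\,\pi(\eta-F(w))$, then $x_\rho\geq w-\eta/\gamma$.
\end{la}
\begin{proof}
The map $H_\rho=G-\rho\Pi(-F)$ is monotone, since $s\mapsto-\pi_i(-s)$ is non-decreasing. We have $H_\rho(x^*)=G(x^*)\geq F(x^*)=0$ and
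\begin{equation*}
H_\rho(w-\eta/\gamma)\leq G(w)-\rho\,\pi(\eta-F(w))\leq0.
\end{equation*}
All claims now follow from Lemma \ref{Comparison}.
\end{proof}

Taking $w=x^*$ settles the case of a fixed mesh.

\begin{cor}\label{Fixed}
If $\eta\geq0$ and $\rho\,\pi(\eta)\geq\|G(x^*)\|_\infty$, then $0\leq x^*-x_\rho\leq\eta/\gamma$.
\end{cor}

If $\pi(s)\geq c_\pi s$, the error is at most $\|G(x^*)\|_\infty/(\gamma c_\pi\rho)$. This extends Theorems 3.7 and 5.6 of \cite{WR2} to Isaacs equations. For $\pi(s)=(s^+)^p$, $p>0$, we get order $1/p$. However, $G(x^*)$ can be of size $1/h$ at a concave kink of $x^*$, so a uniform estimate needs a better choice of $w$. Under Assumption \ref{Data}, the choice $w=-L$, $\eta=0$ gives
\begin{equation}\label{Trivial}
0\leq x^*-x_\rho\leq2L.
\end{equation}
A useful choice comes from mixing a small amount of $u_0$ into every control.

\begin{la}\label{Mixed}
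For $\eps\in[0,1/2]$, let $x^\eps$ be the zero of $(1-\eps)F+\eps G$, so that $x^0=x^*$.
\begin{enumerate}
\item[(i)] We have $F(x^\eps)\leq0\leq G(x^\eps)$, and $\eps\mapsto x^\eps$ is Lipschitz continuous.
\item[(ii)] Suppose $\pi(s)\geq c_\pi(s-\eta)$ for all $s$, where $c_\pi>0$ and $\eta\geq0$. If $\eps=1/(c_\pi\rho)\leq1/2$, then $x_\rho\geq x^\eps-\eta/\gamma$.
\item[(iii)] If $\Pi(z)=z^+$ and $\rho\geq1$, then $x_\rho=x^{1/(1+\rho)}$.
\end{enumerate}
\end{la}
\begin{proof}
The signs follow from $F\leq G$. By Lemma \ref{Comparison}, the vectors $x^\eps$ are bounded and $\gamma\|x^\eps-x^{\eps'}\|_\infty\leq|\eps-\eps'|\,\|(G-F)(x^\eps)\|_\infty$. This proves (i), with a Lipschitz constant that may depend on the mesh. In (ii), we have $G(x^\eps)\leq-F(x^\eps)/\eps\leq\rho\,\pi(\eta-F(x^\eps))$, and Lemma \ref{Sub} applies. In (iii), $\eps=1/(1+\rho)$ gives $G(x^\eps)=\rho(-F(x^\eps))^+$.
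\end{proof}

\section{Refining the Mesh in the Penalised HJB Equation}\label{SecHJB}

In this section, $\V$ is a single point and we drop the index $v$. For $e\in\Z^d$, define
\begin{equation*}
T_ew(n,y):=w(n,y+he),\quad D_e:=\frac{T_e-1}{h},\quad\Delta_e:=\frac{T_e-2+T_{-e}}{h^2}=-D_eD_{-e}.
\end{equation*}

\begin{assumption}\label{FD}
We have $k=h$. There is a non-empty finite stencil $S=-S\subset\Z^d\setminus\{0\}$ such that
\begin{equation*}
\cL^u=\sum_{\ell\in S}\big(a^u_\ell\,\Delta_\ell+\mu^u_\ell\,D_\ell\big),\quad a^u_\ell=a^u_{-\ell}\geq0,\quad\mu^u_\ell\geq0.
\end{equation*}
The functions $\sqrt{a^u_\ell}$ and $\mu^u_\ell$ are $L$-regular and continuous in $u$.
\end{assumption}

Schemes of this type are studied in \cite{K1}. The diffusion matrix is $a^u=\sum_\ell a^u_\ell\,\ell\ell^{tr}$, and we write $\alpha^u(\xi):=\xi^{tr}a^u\xi$. For $\eps>0$, let
\begin{equation}\label{Omega}
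\Theta(\eps):=1+\sup\frac{\alpha^{u_0}(\xi)}{\sqrt{\alpha^u(\xi)+\eps\,\alpha^{u_0}(\xi)}}\quad\text{and}\quad\omega(\eps):=\eps\,\Theta(\eps).
\end{equation}
The supremum runs over $u\in\U$, interior nodes and unit vectors $\xi$, with $0/0:=0$. Note that $\sqrt\eps\,\Theta(\eps)$ is non-decreasing in $\eps$. Throughout this section, $C$ denotes constants depending only on $d$, $S$, $L$ and $\gamma$.\bigskip

We first fix some constants of the stencil. Consider the finitely many pairs $(\ell,S')$ with $\ell\in S$ and $S'=-S'\subset S$, where $\spn\emptyset=\{0\}$. An integer vector in the real span of $S'$ lies in its rational span. We can therefore choose integers $m,J\geq1$ and a number $\theta>0$ with the following properties.
\begin{enumerate}
\item[(S1)] If $\ell\in\spn S'$, then $m\ell$ is a sum of at most $J$ elements of $S'$, repetitions being allowed.
\item[(S2)] If $\ell\notin\spn S'$, then $\dist(\ell,\spn S')^2>\theta\,\big(2\sum_{\ell'\in S}|\ell'|^2\big)^{1/2}$.
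\end{enumerate}
Let $\ell_{max}:=\max_{\ell\in S}|\ell|$, and set
\begin{align*}
E&:=\{e\in\Z^d:|e|\leq(m|S|+m+J)\,\ell_{max}\},\\
\cI^\circ&:=\{(n,y)\in\cI:y+hE\subset\Omega\}.
\end{align*}

For the next three lemmas, suppose that Assumptions \ref{Data} and \ref{FD} hold, fix $\eps\in(0,1/2]$, and write $x:=x^\eps$. A bar denotes mixing with $u_0$, as in $\bar A_u:=(1-\eps)A_u+\eps A_{u_0}$. Then
\begin{equation*}
\min_{u\in\U}\{\bar A_ux-\bar b_u\}=0.
\end{equation*}
The mixed data satisfy both assumptions with the same $L$ and $\beta$. For $\sqrt{\bar a^u_\ell}$, this is because it is the Euclidean norm of $\big(\sqrt{(1-\eps)a^u_\ell},\sqrt{\eps a^{u_0}_\ell}\big)$. Hence $x$ satisfies \eqref{Sup}. At a node outside $\cI^\circ$, either $n=0$ and $x(0,\cdot)=\varphi$, or $d_\Omega(y)\leq Ch$. In both cases,
\begin{equation}\label{Strip}
|D_ex|\leq C\quad\text{on }\cN\setminus\cI^\circ,\quad e\in E.
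\end{equation}

For each node $i$, choose a minimising control $u(i)$, and let $B\in\mathcal M_\gamma$ be the matrix whose $i$-th row is that of $\bar A_{u(i)}$. The vector
\begin{equation*}
r^i:=\bar A_{u(i)}x-\bar b_{u(i)}\in\R^\cN
\end{equation*}
is non-negative and vanishes at $i$. For $i\in\cI^\circ$, define
\begin{equation*}
\Gamma(i):=\Big(\sum_{\ell\in S}\sum_{e\in E}\bar a^{u(i)}_\ell(i)\,\big(D_\ell D_ex(i)\big)^2\Big)^{1/2}
\quad\text{and}\quad
\Sigma(i):=\sum_{e\in E}D_er^i(i).
\end{equation*}
Every term of $\Sigma(i)$ is non-negative. The sum measures how far $u(i)$ is from being optimal at the nodes near $i$. Since $T_e\Delta_\ell=-D_\ell D_{-\ell}+D_\ell D_e+D_{-\ell}D_e$ and $S\subset E$, we have
\begin{equation}\label{Shifted}
\big(\bar a^{u(i)}_\ell(i)\big)^{1/2}\,|T_e\Delta_\ell x(i)|\leq3\Gamma(i),\quad\ell\in S,\ e\in E.
\end{equation}

\begin{la}\label{Bernstein}
There is $\gamma_0=\gamma_0(d,S,L)\geq1$ such that the following holds for $\gamma\geq\gamma_0$. We have $\|D_ex\|_\infty\leq C$ for all $e\in E$, and there is $W\in\R^\cN$ with $0\leq W\leq C$ and
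\begin{equation*}
BW+\Gamma^2+\Sigma\leq C\quad\text{on }\cI^\circ.
\end{equation*}
\end{la}
\begin{proof}
In this proof, $C_1$, $C_2$ and $\kappa$ are positive constants depending only on $d$, $S$ and $L$. Let $K^*:=\max_{e\in E}\|D_ex\|_\infty$, and take any positive $K\geq K^*$. Define
\begin{equation*}
\lambda:=\log(2|E|),\quad p_e:=-\frac{\lambda}{K}D_ex\in[-\lambda,\lambda],\quad W_K:=\sum_{e\in E}\exp(p_e).
\end{equation*}
Fix $i\in\cI^\circ$. We omit the bars and the control $u(i)$, write $r:=r^i$, and evaluate everything at $i$. The product rule $D_e(\phi w)=\phi D_ew+(D_e\phi)T_ew$ gives $D_er=BD_ex+Z_e$, where
\begin{equation*}
Z_e:=(D_ec)T_ex-D_ef-\sum_{\ell\in S}\big[(D_ea_\ell)T_e\Delta_\ell x+(D_e\mu_\ell)T_eD_\ell x\big].
\end{equation*}
We have $|D_ea_\ell|\leq L|e|(2\sqrt{a_\ell}+hL|e|)$, $h|T_e\Delta_\ell x|\leq2K$ and $|x|\leq L$. Together with \eqref{Shifted}, this yields
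\begin{equation*}
|Z_e|\leq C_1(\Gamma+K+1).
\end{equation*}

For $s,t\in[-\lambda,\lambda]$, we have $\exp(t)-\exp(s)\geq\exp(s)(t-s)+\frac12\exp(-\lambda)(t-s)^2$. We apply this to each difference in the $i$-th row of $B$, and keep the quadratic term only for the diffusion part. As $a_\ell=a_{-\ell}$, the result is
\begin{equation*}
B\exp(p_e)\leq c\,(1-p_e)\exp(p_e)+\exp(p_e)\,Bp_e-\exp(-\lambda)\sum_{\ell\in S}a_\ell(D_\ell p_e)^2.
\end{equation*}
Here $(1-p_e)\exp(p_e)\leq1$ and $Bp_e=\lambda(Z_e-D_er)/K$, with $D_er\geq0$. We sum over $e$ and absorb the term that is linear in $\Gamma/K$ by Young's inequality. This gives
\begin{equation}\label{KeyIneq}
BW_K+\kappa\Big(\frac{\Gamma^2}{K^2}+\frac{\Sigma}{K}\Big)\leq c\,|E|+C_2\Big(1+\frac1K\Big)\quad\text{on }\cI^\circ.
\end{equation}

Let $\gamma_0:=\max\{1,2C_2\}$. To bound $K^*$, we may assume $K^*>0$ and take $K=K^*$. Since $E=-E$ and $T_eD_{-e}=-D_e$, some $p_e$ attains the value $+\lambda$. Hence $\max W_K\geq2|E|$, and there are two cases.
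\begin{itemize}
\item If the maximum is attained in $\cI^\circ$, then $BW_K\geq cW_K\geq2c|E|$ there. By \eqref{KeyIneq}, $2C_2\leq\gamma\leq c|E|\leq C_2(1+1/K^*)$, so $K^*\leq1$.
\item Otherwise, \eqref{Strip} gives $2|E|\leq|E|\exp(\lambda C/K^*)$, so $K^*\leq\lambda C/\log2$.
\end{itemize}
Thus $K^*\leq C$. Finally, we take $K=\max\{1,K^*\}$ in \eqref{KeyIneq}, use $c\leq\gamma+L$, and set $W:=K^2W_K/\kappa$.
\end{proof}

We next bound the residual $g:=G(x)$ of the reference control. It contains second differences along directions that $u(i)$ may not use, and $\Gamma$ need not control these. It does control suitable averages of them. Because $g\geq0$ at all nodes, an average is enough.

\begin{la}\label{Averaging}
Let $\gamma\geq\gamma_0$. Then $g=0$ outside $\cI$, $0\leq g\leq C/h$ on $\cI$, and
\begin{equation*}
g\leq C\big(1+\Sigma+\Theta(\eps)\,\Gamma\big)\quad\text{on }\cI^\circ.
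\end{equation*}
\end{la}
\begin{proof}
We have $g\geq0$ by Lemma \ref{Mixed}. Outside $\cI$, the rows do not depend on the control, so $g=0$ there. Let $i\in\cI$. In $g-r^i$, the term $\partial x$ cancels. Since $x$ and $D_\ell x$ are bounded,
\begin{equation}\label{Diff}
\Big|g-r^i-\sum_{\ell\in S}\big(\bar a^{u(i)}_\ell-a^{u_0}_\ell\big)\Delta_\ell x\Big|\leq C\quad\text{on }\cI.
\end{equation}
Lemma \ref{Bernstein} also gives $|\Delta_\ell x|\leq C/h$. Evaluating \eqref{Diff} at $i$ shows $g(i)\leq C/h$.

Now let $i\in\cI^\circ$. Write $a_\ell$ and $a^0_\ell$ for the values of $\bar a^{u(i)}_\ell$ and $a^{u_0}_\ell$ at $i$, put $\Theta:=\Theta(\eps)$, and evaluate all expressions at $i$. A shift by $e\in E$ changes the weights by at most $Ch$, and $T_er^i\leq h\Sigma$. Hence \eqref{Diff} and \eqref{Shifted} imply
\begin{equation}\label{Neighbour}
T_eg\leq C(1+\Sigma+\Gamma)-\sum_{\ell\in S}a^0_\ell\,T_e\Delta_\ell x,\quad e\in E.
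\end{equation}
Consider the operator
\begin{equation*}
\mathcal K:=\prod_{\ell\in S}\big(1+T_\ell+\ldots+T_\ell^{m-1}\big).
\end{equation*}
It is a sum of $m^{|S|}$ shifts $T_e$ with $|e|\leq m|S|\ell_{max}$, one of which is the identity. As $g\geq0$ everywhere, summing \eqref{Neighbour} gives
\begin{equation}\label{Averaged}
g\leq\mathcal Kg\leq C(1+\Sigma+\Gamma)+\sum_{\ell\in S}a^0_\ell\,|\mathcal K\Delta_\ell x|.
\end{equation}
The two factors of $\mathcal K$ belonging to $\pm\ell$ turn $\Delta_\ell$ into $\Delta_{m\ell}$. So $\mathcal K\Delta_\ell$ is a sum of $m^{|S|-2}$ operators $T_e\Delta_{m\ell}$, again with $|e|\leq m|S|\ell_{max}$.

Fix $\ell$ with $a^0_\ell>0$, and let
\begin{equation*}
S':=\{\ell'\in S:\Theta\sqrt{a_{\ell'}}\geq\theta a^0_\ell\}=-S'.
\end{equation*}
We claim that $\ell\in\spn S'$. If not, there is a unit vector $\xi\perp S'$ with $\ell\cdot\xi=\dist(\ell,\spn S')$. By \eqref{Omega} and $\eps\leq1/2$,
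\begin{equation*}
a^0_\ell(\ell\cdot\xi)^2\leq\alpha^{u_0}(\xi)\leq\Theta\Big(2\sum_{\ell'\in S\setminus S'}a_{\ell'}(\ell'\cdot\xi)^2\Big)^{1/2}\leq\theta a^0_\ell\Big(2\sum_{\ell'\in S}|\ell'|^2\Big)^{1/2},
\end{equation*}
which contradicts (S2).

By (S1), we can now write $m\ell=\ell_1+\ldots+\ell_{J'}$ with $\ell_j\in S'$ and $J'\leq J$. Put $s_j:=\ell_1+\ldots+\ell_{j-1}$. From $D_{m\ell}=\sum_jT_{s_j}D_{\ell_j}$ and $\Delta_{m\ell}=h^{-1}(1-T_{-m\ell})D_{m\ell}$, we obtain
\begin{equation*}
T_e\Delta_{m\ell}=\sum_{j=1}^{J'}D_{\ell_j}\big(D_{e+s_j}-D_{e+s_j-m\ell}\big).
\end{equation*}
For $|e|\leq m|S|\ell_{max}$, all indices in the bracket lie in $E$. By the definitions of $S'$ and $\Gamma$, it follows that $a^0_\ell|T_e\Delta_{m\ell}x|\leq2J\Theta\Gamma/\theta$. Inserting this into \eqref{Averaged} and using $\Theta\geq1$ completes the proof.
\end{proof}

\begin{la}\label{Green}
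Let $\gamma\geq\gamma_0$. Then $0\leq B^{-1}g\leq C\,\Theta(\eps)$.
\end{la}
\begin{proof}
Let $z:=B^{-1}g\geq0$ and $\Theta:=\Theta(\eps)$. We have $B\beta\geq1$ on $\cI$ and $B\beta\geq0$ elsewhere, so $z\leq C\beta/h$ by Lemmas \ref{Averaging} and \ref{Comparison}. Moreover, $z=0$ outside $\cI$, and $\beta\leq Ch$ on $\cI\setminus\cI^\circ$. Hence $z\leq C$ outside $\cI^\circ$.

On $\cI^\circ$, Lemma \ref{Averaging} gives $g\leq C'\Theta(1+\Gamma^2+\Sigma)$ for a constant $C'$ of the same kind as $C$. By Lemma \ref{Bernstein}, the non-negative vector $\tilde z:=z+C'\Theta W$ satisfies $B\tilde z\leq C\Theta$ on $\cI^\circ$ and $\tilde z\leq C\Theta$ elsewhere. At a maximum of $\tilde z$, we have $\gamma\tilde z\leq B\tilde z$. Therefore $z\leq\tilde z\leq C\Theta$ at all nodes.
\end{proof}

Up to a factor $-1/(1-\eps)$, the vector $B^{-1}g$ is the derivative of $x^\eps$ in $\eps$. Integrating it gives the main result.

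\begin{theorem}\label{MainHJB}
Suppose Assumptions \ref{Data} and \ref{FD} hold with $\gamma\geq\gamma_0(d,S,L)$. Let $\pi(s)\geq c_\pi(s-\eta)$ for all $s$, where $c_\pi>0$ and $\eta\geq0$. Then, for all $\rho>0$,
\begin{equation*}
0\leq x^*-x_\rho\leq\frac{\eta}{\gamma}+C\,\omega\Big(\frac1{c_\pi\rho}\Big),
\end{equation*}
where $\omega$ is given by \eqref{Omega}. The constant $C$ depends only on $d$, $S$, $L$ and $\gamma$. In particular, it is independent of $h$, $q$, $M$, $\U$, $\rho$ and $\Pi$.
\end{theorem}
\begin{proof}
Let $\eps\in(0,1/2)$ be a point at which $s\mapsto x^s$ is differentiable, and let $u(i)$, $B$ and $g$ be as above. Let $\hat A$ and $\hat b$ have as $i$-th rows those of the unmixed $A_{u(i)}$ and $b_{u(i)}$. For $s\in[0,1/2]$, define $w(s)$ by the linear system
\begin{equation*}
(1-s)\big(\hat Aw(s)-\hat b\big)+s\big(A_{u_0}w(s)-b_{u_0}\big)=0.
\end{equation*}
Then $w$ is smooth and $w(\eps)=x^\eps$. Since $F(w)\leq\hat Aw-\hat b$, Lemma \ref{Comparison} gives $w(s)\leq x^s$. The two curves thus touch at $\eps$ and have the same derivative there. Differentiating the linear system gives
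\begin{equation*}
Bw'(\eps)=(\hat Ax^\eps-\hat b)-g=-\frac{g}{1-\eps}.
\end{equation*}
By Lemma \ref{Green}, we have $-\frac{d}{d\eps}x^\eps\leq C\Theta(\eps)$ for almost every $\eps$. As $\eps\mapsto x^\eps$ is Lipschitz, it follows that, for all $\eps\in(0,1/2]$,
\begin{equation*}
x^*-x^\eps\leq C\int_0^\eps\Theta(s)\,ds\leq C\sqrt\eps\,\Theta(\eps)\int_0^\eps\frac{ds}{\sqrt s}=2C\omega(\eps).
\end{equation*}
If $c_\pi\rho\geq2$, we conclude by Lemma \ref{Mixed}(ii). Otherwise $\omega(1/(c_\pi\rho))\geq1/2$, and \eqref{Trivial} suffices.
\end{proof}

The penalty terms of \cite[Theorem 3.7]{WR2} have $\eta=0$, with $c_\pi$ the lower bound on their slope.

\begin{cor}\label{Orders}
In the situation of Theorem \ref{MainHJB}, let $\eta=0$.
\begin{enumerate}
\item[(i)] We always have $\|x^*-x_\rho\|_\infty\leq C(c_\pi\rho)^{-1/2}$.
\item[(ii)] If $a^{u_0}\leq\Lambda a^u$ as quadratic forms, for all $u$ and at all interior nodes, then $\|x^*-x_\rho\|_\infty\leq C(1+\sqrt\Lambda)/(c_\pi\rho)$.
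\end{enumerate}
\end{cor}
\begin{proof}
The quotient in \eqref{Omega} is at most $(\alpha^{u_0}/\eps)^{1/2}$, and in case (ii) it is at most $(\Lambda\alpha^{u_0})^{1/2}$. Also, $\alpha^{u_0}\leq C$. For $c_\pi\rho<1$, (i) follows from \eqref{Trivial}.
\end{proof}

The condition in (ii) holds for every $u_0$ if the equation is uniformly elliptic or the diffusion is uncontrolled. It also holds if $a^{u_0}=0$.

The parameter $\eta$ lets us treat the $C^1$ penalties $\pi(s)=(s^+)^p$, $p>1$, which the error estimates of \cite{WR2} exclude. For these, any $\eta>0$ is admissible with $c_\pi=\eta^{p-1}$. Taking $\eta=\rho^{-1/(p+1)}$ gives order $1/(p+1)$. Under the condition in (ii), $\eta=\rho^{-1/p}$ gives order $1/p$.

\begin{remark}\label{Correlation}
Let $d=2$ and $a^u=\big(\begin{smallmatrix}1&u\\u&1\end{smallmatrix}\big)$ with an uncertain correlation $|u|\leq1/2$. The usual seven-point scheme uses the direction $(1,1)$ for $u>0$ and $(1,-1)$ for $u<0$. If $u_0\neq0$, mixing changes the square roots of some weights by an amount of order $\sqrt\eps$, so a comparison of weights yields only order $1/2$. Corollary \ref{Orders}(ii) gives order $1$.
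\end{remark}

\section{Refining the Mesh in the Penalised Isaacs Equation}\label{SecIsaacs}

Section \ref{SecHJB} used the HJB structure through the inequality $r^i\geq0$. We now allow any $\V$ and any penalty function. In exchange, we ask that the jumps from two different nodes can be matched.

\begin{assumption}\label{Coupling}
For all $u$, $v$, $n\geq1$, and all $y,y'\in h\Z^d$ representing points of $\Omega$, the measures $\nu:=\nu^{uv}_{n,y}$ and $\nu':=\nu^{uv}_{n,y'}$ satisfy the following.
\begin{enumerate}
\item[(i)] We have $\int d\nu\leq L/k^2$, $|\int\zeta\,d\nu|\leq L$ and $\int|\zeta|^2d\nu\leq L$.
\item[(ii)] There is a finitely supported non-negative measure $\Xi$ on pairs $(\zeta,\zeta')$, whose marginals agree with $\nu$ and $\nu'$ away from $0$, such that
\begin{equation*}
\Big|\int(\zeta-\zeta')\,d\Xi\Big|\leq L|y-y'|\quad\text{and}\quad\int|\zeta-\zeta'|^2d\Xi\leq L\big(|y-y'|^2+k^2\big).
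\end{equation*}
\end{enumerate}
\end{assumption}

After enlarging $L$ independently of the mesh, this covers two standard families.
\begin{itemize}
\item Take operators $\cL^{uv}$ as in Assumption \ref{FD}, with $a^{uv}_\ell$ independent of $y$. We match equal jumps at the smaller of their two rates and pair the excess with $0$. The first moment in (ii) is then $\sum_\ell(\mu_\ell(y)-\mu_\ell(y'))\ell$, and the second is $O(h|y-y'|)$.
\item Take a semi-Lagrangian scheme (cf.\,\cite{DJ}),
\begin{equation*}
\cL^{uv}w(y)=\frac1{2k^2}\sum_{j=1}^d\sum_\pm\Big[(I_hw)\big(y\pm k\sigma^{uv}_j+k^2\mu^{uv}/d\big)-w(y)\Big],
\end{equation*}
with $L$-regular vector fields $\sigma^{uv}_j$ and $\mu^{uv}$, multilinear interpolation $I_h$, and $h\leq k^2$. Interpolation replaces a point by a random grid point with the same mean and with variance at most $dh^2/4$. We match jumps with the same $j$ and sign, and choose the two grid points independently. The first moment in (ii) is $\mu(y)-\mu(y')$, and the second is $O(|y-y'|^2+h^2/k^2)$.
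\end{itemize}
In this section, $C\geq1$ denotes constants depending only on $L$.

\begin{la}\label{SupConv}
Suppose Assumptions \ref{Data} and \ref{Coupling} hold with $\gamma\geq3L$. For every $\delta\in(0,1]$, there is $w\in\R^\cN$ such that
\begin{equation*}
F(w)\leq0,\quad G(w)\leq C/\delta\quad\text{and}\quad w\geq x^*-C\delta.
\end{equation*}
\end{la}
\begin{proof}
First let $\delta\geq k$. Set $K:=3L^2$ and $\Phi(z):=K(|z|^2+\delta^2)^{1/2}$. By concavity of the square root,
\begin{equation}\label{PhiIneq}
\Phi(z+\zeta)-\Phi(z)\leq K^2\,\frac{z\cdot\zeta+|\zeta|^2/2}{\Phi(z)}.
\end{equation}
Define the periodic functions
\begin{equation*}
\hat w(n,y):=\max_{y'\in h\Z^d}\{x^*(n,y')-\Phi(y-y')\}\quad\text{and}\quad w:=\max\{\hat w,-L\beta\}.
\end{equation*}
Clearly, $w\geq x^*-K\delta$. Fix a node $i=(n,y)$. If $w(i)=-L\beta(y)$, then monotonicity and \eqref{BarrierIneq} give $F(w)_i\leq G(w)_i\leq G(-L\beta)_i\leq0$.

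Suppose instead that $w(i)=\hat w(i)>-L\beta(y)$. Let $y'$ be a maximiser, $i':=(n,y')$ and $z:=y-y'$. If $y$ or $y'$ were outside $\Omega$, we would have $d_\Omega(y)+d_\Omega(y')\leq|z|$. By \eqref{Sup}, this would give
\begin{equation*}
x^*(i')+L\beta(y)\leq L^2(|z|+2k)\leq\Phi(z),
\end{equation*}
contrary to $\hat w(i)>-L\beta(y)$. Hence $y,y'\in\Omega$. If $n=0$, then $w(i)=\varphi(y')-\Phi(z)\leq\varphi(y)$, so $F(w)_i=G(w)_i\leq0$.

There remains the case $i,i'\in\cI$. For all $n'$, $\zeta$ and $\zeta'$, the definition of $w$ gives
\begin{equation}\label{Touch}
w(n',y+\zeta)-w(i)\geq x^*(n',y'+\zeta')-x^*(i')-\big[\Phi(z+\zeta-\zeta')-\Phi(z)\big].
\end{equation}
Taking $n'=n-1$ and $\zeta=\zeta'=0$ shows $\partial w(i)\leq\partial x^*(i')$. Taking $n'=n$, integrating against $\Xi$, and using \eqref{PhiIneq} and $\delta\geq k$ shows
\begin{equation*}
\cL^{uv}w(i)\geq\cL^{uv}x^*(i')-\tfrac32L\,\Phi(z).
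\end{equation*}
Since $|x^*|\leq L$ and $(L^2+L)|z|\leq\Phi(z)$, we also have
\begin{equation*}
(c^{uv}w-f^{uv})(i)\leq(c^{uv}x^*-f^{uv})(i')+(1-\gamma)\Phi(z).
\end{equation*}
As $\gamma\geq1+\frac32L$, these three inequalities give $(A_{uv}w-b_{uv})_i\leq(A_{uv}x^*-b_{uv})_{i'}$ for all $u$, $v$. Hence $F(w)_i\leq F(x^*)_{i'}=0$.

To bound $G(w)_i$, we use \eqref{Touch} with $n'=n$, once with $\zeta'=0$ and once with $\zeta=0$. By \eqref{PhiIneq} and Assumption \ref{Coupling}(i), we get, for all $u$, $v$,
\begin{equation*}
-\cL^{uv}w(i)\leq C/\delta\quad\text{and}\quad\cL^{uv}x^*(i')\leq C/\delta.
\end{equation*}
For some pair $(u,v)$, we have $(A_{uv}x^*-b_{uv})_{i'}=0$. The second bound therefore gives
\begin{equation*}
(\gamma w+\partial w)(i)\leq(\gamma x^*+\partial x^*)(i')\leq C/\delta.
\end{equation*}
Together with the first bound and $w(i)\leq L$, this shows $G(w)_i\leq C/\delta$.

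Finally, let $\delta<k$. We apply the construction above with $k$ in place of $\delta$. Since $F(w)\leq0$, Lemma \ref{Comparison} gives $\hat w\leq w\leq x^*$, that is,
\begin{equation*}
|x^*(n,y)-x^*(n,y')|\leq K(|y-y'|+k)\quad\text{for all }n,\,y,\,y'.
\end{equation*}
By Assumption \ref{Coupling}(i) and the Cauchy-Schwarz inequality, $|\cL^{uv}x^*|\leq2KL/k$ on $\cI$. In $G(x^*)=G(x^*)-F(x^*)$, the term $\gamma x^*+\partial x^*$ cancels, so $G(x^*)\leq C/k\leq C/\delta$. Thus $x^*$ itself has the three required properties.
\end{proof}

The function $s\mapsto s\,\pi(s)$ increases strictly and continuously from $0$ to $\infty$ on $[0,\infty)$. We may therefore define $\delta_\rho>0$ by
\begin{equation}\label{DeltaRho}
\rho\,\delta_\rho\,\pi(\delta_\rho)=1.
\end{equation}

\begin{theorem}\label{MainIsaacs}
Suppose Assumptions \ref{Data} and \ref{Coupling} hold with $\gamma\geq3L$. There is a constant $C$, depending only on $L$, such that, for every penalty function $\pi$ and all $\rho>0$,
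\begin{equation*}
0\leq x^*-x_\rho\leq C\,\delta_\rho.
\end{equation*}
\end{theorem}
\begin{proof}
Let $C_0$ be the constant of Lemma \ref{SupConv}. If $C_0\delta_\rho>1$, we use \eqref{Trivial}. Otherwise, we apply the lemma with $\delta=C_0\delta_\rho$ and obtain
\begin{equation*}
G(w)\leq1/\delta_\rho=\rho\,\pi(\delta_\rho)\leq\rho\,\pi(\delta_\rho-F(w)).
\end{equation*}
Lemma \ref{Sub} with $\eta=\delta_\rho$ gives $x_\rho\geq x^*-(C_0^2+1)\delta_\rho$.
\end{proof}

\section{Time Stepping in Practice}\label{SecTime}

The implicit Euler scheme for Problem \ref{ContProb}, with step $\tau$ and $M\tau\leq T$, has interior rows
\begin{equation}\label{Euler}
\frac{w(n,y)-w(n-1,y)}{\tau}+\tilde c^{uv}w-\cL^{uv}w-f^{uv},
\end{equation}
initial values $\varphi$ and zero boundary values. The system is triangular in $n$. Solving Problem \ref{PenProb} for it therefore means penalising at every step, and $x^*-x_\rho$ is the error accumulated over all steps.

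\begin{cor}\label{Time}
In \eqref{Euler}, let $\tilde c^{uv}$ be $L$-regular and of any sign. Let $f^{uv}$, $\varphi$ and $\beta$ be as in Assumption \ref{Data}, with the last inequality there replaced by $L\beta-\cL^{uv}\beta\geq1$. There is a constant $\gamma'$, independent of the mesh and of $T$, such that the following holds for $\tau\leq1/(2\gamma')$ and $Q:=\exp(2\gamma'T)$.

The estimate of Theorem \ref{MainHJB} holds for HJB equations under Assumption \ref{FD}, and that of Theorem \ref{MainIsaacs} holds under Assumption \ref{Coupling}. In each case, $\rho$ is replaced by $\rho/Q$ in the upper bound, and the bound is multiplied by $Q$.
\end{cor}
\begin{proof}
Choose $\gamma\geq L$ admissible in the relevant theorem for the constant $2L$. Set $\gamma':=\gamma+L$ and $\lambda:=(1-\gamma'\tau)^{-1}$, so that $1\leq\lambda^n\leq Q$ for $n\leq M$. We substitute $w(n,y)=\lambda^n\tilde w(n,y)$ and divide the rows of level $n$ by $\lambda^n$. This gives \eqref{Scheme} with $q=1/\tau-\gamma'$, $c^{uv}=\gamma'+\tilde c^{uv}$ and right-hand sides $\lambda^{-n}f^{uv}$. Assumption \ref{Data} holds with $2L$. The penalty functions become $\lambda^{-n}\pi_i(\lambda^ns)\geq\pi(s)/Q$. We apply the theorem and transform back.
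\end{proof}

No relation between $\tau$ and $h$ is needed.

\section{Sharpness of the Estimates}\label{SecSharp}

Both examples are stationary periodic HJB equations satisfying Assumption \ref{FD}, with $c^u=\gamma$, $\mu^u_\ell=0$ and $\varphi=0$. We omit the index $n$. The data are $L$-regular with $L$ independent of $\gamma\geq1$, so $\gamma$ can be fixed as large as the theorems require. Let $\chi$ be the $1$-periodic function with
\begin{equation*}
\chi(s)=s^2-|s|,\quad|s|\leq1/2.
\end{equation*}
It has concave kinks at the integers, and $\chi''=2$ elsewhere.

\subsection{Example: Constant Diffusion Coefficients}

Let the weights $a^u_\ell$ depend on $u$ only, so that Theorem \ref{MainIsaacs} applies as well.

\begin{prop}\label{Lower}
Suppose $\ker a^{u_1}\not\subset\ker a^{u_0}$ for some $u_1\in\U$. There are Lipschitz data $f^u$ and a constant $c_0>0$, independent of $h$, $\rho$ and $\pi$, with the following property. If $\pi_i=\pi$ for all $i$, $\delta_\rho\leq1$ and $h\leq c_0\delta_\rho$, then
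\begin{equation*}
\|x^*-x_\rho\|_\infty\geq c_0\,\delta_\rho.
\end{equation*}
\end{prop}
\begin{proof}
The space $\ker a^{u_1}=\{\ell\in S:a^{u_1}_\ell>0\}^\perp$ has an integer basis. It thus contains some $\xi\in\Z^d$ with $\alpha_0:=\alpha^{u_0}(\xi)>0$. Let
\begin{equation*}
\psi(y):=\chi(\xi\cdot y)\quad\text{and}\quad f^u:=\psi-2\alpha^u(\xi)/\gamma.
\end{equation*}
For any grid function $\phi$,
\begin{equation}\label{ExRes}
F_u\Big(\frac{\psi-\phi}{\gamma}\Big)=-\phi+\frac1\gamma\sum_{\ell\in S}a^u_\ell\big[2(\xi\cdot\ell)^2-\Delta_\ell(\psi-\phi)\big].
\end{equation}
For $\phi=0$, the brackets are non-negative, and they vanish if $\xi\cdot\ell=0$. Hence $F_u(\psi/\gamma)\geq0$ with equality for $u=u_1$, which means $x^*=\psi/\gamma$.

Now let $\delta:=\min\{1/2,\alpha_0/(4\gamma)\}\,\delta_\rho$, and assume $h|\xi\cdot\ell|\leq\delta$ for all $\ell\in S$. Take
\begin{equation*}
\phi(y):=\frac{\big((\delta-\dist(\xi\cdot y,\Z))^+\big)^2}{2\delta}\quad\text{and}\quad w:=\frac{\psi-\phi}{\gamma}.
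\end{equation*}
As a function of $s=\xi\cdot y$, the difference $\psi-\phi$ is $C^{1,1}$. Its second derivative is $2-1/\delta$ where $\dist(s,\Z)<\delta$, and $2$ elsewhere. The bracket in \eqref{ExRes} therefore equals
\begin{equation*}
\frac{(\xi\cdot\ell)^2}{\delta}\int_{-1}^1(1-|t|)\,\mathbf 1\{\dist(\xi\cdot y+th\,\xi\cdot\ell,\Z)<\delta\}\,dt\geq0.
\end{equation*}
Where $\phi=0$, we get $G(w)\geq F(w)\geq0$. Where $\phi>0$, the integral is at least $1/2$ and $-F(w)\leq\phi\leq\delta/2\leq\delta_\rho$, so
\begin{equation*}
G(w)\geq\frac{\alpha_0}{2\gamma\delta}-\frac\delta2\geq\frac1{\delta_\rho}=\rho\,\pi(\delta_\rho)\geq\rho\,\pi(-F(w)).
\end{equation*}
Thus $H_\rho(w)\geq0$ and $x_\rho\leq w$. At $y=0$, this gives $x^*-x_\rho\geq\delta/(2\gamma)$.
\end{proof}

So Theorem \ref{MainIsaacs} is sharp for every $\pi$, already for HJB equations. Since $\rho\,\delta_\rho=1/\pi(\delta_\rho)\to\infty$, no penalty function gives a mesh-independent error $O(1/\rho)$ in this example. We also obtain an exact criterion for first order.

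\begin{cor}\label{Dichotomy}
Let the weights $a^u_\ell$ depend on $u$ only, and let $\Pi(z)=z^+$. If $\ker a^u\subset\ker a^{u_0}$ for all $u$, then the error is $O(1/\rho)$, uniformly in the mesh, for all data admitted by Theorem \ref{MainHJB}. Otherwise, there are such data for which $\sup_h\|x^*-x_\rho\|_\infty$ is of exact order $\rho^{-1/2}$.
\end{cor}
\begin{proof}
In the first case, each $u$ has a constant $\Lambda_u$ with $a^{u_0}\leq\Lambda_ua^u$. The finitely many weights are continuous, so $a^{u'}_\ell\geq a^u_\ell/2$ for all $\ell$ and all $u'$ near $u$. By compactness, one $\Lambda$ serves for all $u$, and Corollary \ref{Orders}(ii) applies. In the second case, we combine Corollary \ref{Orders}(i) with Proposition \ref{Lower}, where $\delta_\rho=\rho^{-1/2}$.
\end{proof}

\subsection{Example: Diffusions Degenerating at Different Speeds}

Let $d=2$, $S=\{\pm(1,0)\}$, $\U=\{0,1\}$, $u_0=0$ and $\Pi(z)=z^+$. Write $\Delta:=\Delta_{(1,0)}$ and $t:=\dist(y_2,\Z)$. For a real number $p\geq2$, take
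\begin{equation*}
\cL^u=\alpha_u\Delta,\quad\alpha_0=t^2,\quad\alpha_1=t^{2p},\quad f^u=\chi(y_1)-2\alpha_u/\gamma.
\end{equation*}

\begin{prop}\label{Intermediate}
For $\gamma\geq\gamma_0$ and $\rho\to\infty$, both $\omega(1/\rho)$ and $\sup_h\|x^*-x_\rho\|_\infty$ are of exact order $\rho^{-p/(2p-2)}$.
\end{prop}
\begin{proof}
Let $\eps$ be small and $t_\eps:=\eps^{1/(2p-2)}$. Considering $t\leq t_\eps$ and $t\geq t_\eps$ separately, we find
\begin{equation*}
\omega(\eps)\leq\eps+\sup_{t>0}\min\{\sqrt\eps\,t,\ \eps\,t^{2-p}\}\leq2\eps^{p/(2p-2)}.
\end{equation*}
By Theorem \ref{MainHJB}, it remains to bound the error from below.

The grid lines $y_2=\text{const}$ decouple. On a line with $t>0$, let $\bar\alpha:=(1-\eps)\alpha_1+\eps\alpha_0$, and let $\phi\geq0$ solve
\begin{equation*}
(\gamma-\bar\alpha\Delta)\phi=\bar\alpha(2-\Delta\chi)=\frac{2\bar\alpha}{h}\,\mathbf 1\{y_1=0\}.
\end{equation*}
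Then $F_u((\chi-\phi)/\gamma)=(\alpha_u/\bar\alpha-1)\phi$. Since $\alpha_1\leq\alpha_0$, the minimum is attained at $u=1$, and it follows that $x^\eps=(\chi-\phi)/\gamma$. This includes $\eps=0$.

On $[0,1]$, the function $\phi$ is a multiple of $\cosh(\kappa(y_1-1/2))$, where $\kappa>0$ solves $2\bar\alpha(\cosh(\kappa h)-1)=\gamma h^2$. The equation at $y_1=0$ gives
\begin{equation*}
\phi(0)=\frac{h\coth(\kappa/2)}{\sinh(\kappa h)}\longrightarrow\Psi\big(\sqrt{\bar\alpha/\gamma}\big)\quad\text{as }h\to0,\qquad\Psi(s):=s\coth\frac1{2s},
\end{equation*}
and $\Psi'\geq1$. We choose grid lines with $t\to t_\eps$. In the limit, $\alpha_1=\eps\alpha_0$ and $\bar\alpha=(2-\eps)\alpha_1$. Comparing with $\eps=0$ on the same lines, we obtain
\begin{equation*}
\liminf_{h\to0}\|x^*-x^\eps\|_\infty\geq\gamma^{-3/2}\big(\sqrt{2-\eps}-1\big)\,\eps^{p/(2p-2)}.
\end{equation*}
Lemma \ref{Mixed}(iii), with $\eps=1/(1+\rho)$, completes the proof.
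\end{proof}

As $p$ ranges over $[2,\infty)$, the exponent $p/(2p-2)$ takes every value in $(1/2,1]$.

\section{Conclusion}

For the HJB difference schemes considered here, the $O(1/\rho)$ estimate of \cite{WR2} holds with a mesh-independent constant if the reference control diffuses no more than a fixed multiple of any other control. Without this condition, the uniform order can be any number between $1/2$ and $1$. In practice, one should therefore take a least diffusive control as $u_0$ whenever there is one. The penalisation extends to general discrete Isaacs equations, and for the schemes of Section \ref{SecIsaacs} its worst case uniform error is of order $\delta_\rho$ for every penalty function.

We have not proved uniform estimates for Isaacs equations, or for sublinear penalties, on fixed stencils with space-dependent diffusion. Nor have we studied the number of iterations needed to solve the penalised systems.

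\end{document}
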